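# When Are Data Values Kernel Functions of Data Features? Near-Tight Bounds and Top-$m$ Identification for Lipschitz Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for data valuation assume that Shapley values, viewed as a function of data features, have small norm in a reproducing kernel Hilbert space (RKHS). We determine how much of this assumption follows from a property of the learning problem. Suppose that the kernel is bounded by $1$ and that the utility is $L$-Lipschitz in the summed kernel features of the training set. We assume neither differentiability nor a data distribution. We prove that one function of RKHS norm at most $L$ predicts the $n$ data values with total $\ell_2$ error $O(Ln^{1/4})$. For each $\alpha\in(0,1)$, some such function is within $\alpha L$ of all but $O(\alpha^{-4})$ values, whatever $n$ and the dimension are. Both exponents are optimal. For every kernel, we then characterize the worst-case error, up to logarithmic factors and an additive $O(L)$, by a sum of $\lceil\sqrt n\rceil$ Gaussian process posterior standard deviations. Finally, we give an unbiased estimator that also handles the exceptional points. When the utility is Lipschitz for an RBF or sufficiently smooth Matérn kernel on a fixed cube, it finds an $(\varepsilon,\delta)$-approximation to the top-$m$ data values with $O((1+L^2/\varepsilon^2)\log(n/\delta))$ model trainings.

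## 1 INTRODUCTION

The Shapley value (SV) is a standard way to divide a model's performance among its training points (Ghorbani & Zou, 2019). Each utility evaluation costs a model training, so it is attractive to predict data values from data features. Lin et al. (2025) turned this idea into the GPGapE algorithm. With an RBF kernel in dimension $d$, it identifies the $m$ most valuable of $n$ points to a fixed accuracy using $O(n\log^{d+1}n)$ trainings. Its guarantee assumes that the map from data points to data values has bounded RKHS norm.

This is an assumption about the unknown answer. Lin et al. support it by observing that similar points have similar values, which makes the map Lipschitz. However, *the Lipschitz class is far larger than an RKHS ball*. On orthonormal feature vectors, any assignment of values in $[-1/2,1/2]$ is $1$-Lipschitz, whereas the squared values of a unit-norm RKHS function sum to at most $1$. **Which property of the learning problem puts data values near an RKHS ball, and how near?**

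We answer this question for utilities that are Lipschitz in the summed kernel features of the training set. For a fixed subset, the marginal contribution of a new point can still be an essentially arbitrary Lipschitz function of its features. We show that Shapley averaging removes almost all of this freedom, and we determine how much remains.

A few exceptional points can remain, and they may be the most valuable ones. We therefore also give an algorithm that uses the kernel only to reduce variance. It trains on a random subset and on a *twin* subset reconstructed from a noisy embedding of the first. For Lipschitz utilities, our contributions are:

- Proving that data values are close to a bounded-norm RKHS function, with a number of exceptions independent of $n$ (Theorem 4.1).
- Establishing a worst-case lower bound for *every* kernel that matches up to logarithmic factors and an additive constant (Theorem 4.2).
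- Extending the approximation to utilities of the *mean* embedding, without differentiability (Corollary 4.3).
- Identifying the top-$m$ values with a number of trainings logarithmic in $n$, for smooth kernels in fixed dimension and fixed $\varepsilon/L$ (Theorem 5.1).

## 2 SETTING AND PRELIMINARIES

### 2.1 DATA VALUATION AND SHAPLEY VALUE

Let $N=\{1,\dots,n\}$, $n\ge2$, index data points $z_i\in\mathcal Z$, and let $U:2^N\to\mathbb R$ be the utility. Write $\mathbb E_t$ for the expectation over a subset $S$ that contains each index independently with probability $t$. The SV satisfies (Owen, 1972)

$$\varphi_i=\int_0^1\beta_i^U(t)\,dt,\qquad \beta_i^U(t):=\mathbb E_t\big[U(S\cup\{i\})-U(S\setminus\{i\})\big].$$

Conditioning on whether $i\in S$ gives

$$\beta_i^U(t)=\mathbb E_t[\xi_iU(S)],\qquad \xi_i:=\frac{\mathbb 1[i\in S]-t}{t(1-t)}.\tag{1}$$

Let $\varphi_{(m)}$ be the $m$-th largest value. As in Lin et al. (2025), a random set of $m$ indices is an **$(\varepsilon,\delta)$-approximation to the top-$m$ data values** if, with probability at least $1-\delta$, all its members satisfy $\varphi_i\ge\varphi_{(m)}-\varepsilon$.

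### 2.2 SETTINGS

Let $k$ be a positive-semidefinite kernel on $\mathcal Z$ with $k(z,z)\le1$ and RKHS $H$. Put $\psi_i=k(z_i,\cdot)$, $\psi(S)=\sum_{i\in S}\psi_i$, and $E=\operatorname{span}\{\psi_i\}$, which we take to be nonzero. Write $\|\varphi-f\|_2^2=\sum_i(\varphi_i-f(z_i))^2$. The symbols $C,c$ denote positive universal constants that may change between occurrences.

**Definition 2.1.** For $L>0$ and $\eta\ge0$, the utility is **$(L,\eta)$-Lipschitz** if

$$|U(S)-U(T)|\le L\|\psi(S)-\psi(T)\|+\eta\qquad\text{for all }S,T\subseteq N.$$

The slack $\eta$ admits any utility, possibly discontinuous, that is uniformly within $\eta/2$ of an $(L,0)$-Lipschitz one. When $\eta=0$ we have $|\varphi_i|\le L$. Thus $L$ is the natural unit of error, and predicting zero has total error at most $L\sqrt n$.

**Example.** Let $\theta_S$ minimize $\sum_{i\in S}\mathcal L(\theta,z_i)+\Omega(\theta)$. Here $\mathcal L$ is convex and differentiable in $\theta$, and $\Omega$ is $\lambda n$-strongly convex and may include $\ell_1$ penalties or constraints. Suppose that $\langle\nabla\mathcal L(\theta,\cdot),e\rangle$ has $H$-norm at most $R$ for all feasible $\theta$ and unit vectors $e$. Optimality and convexity give

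$$\lambda n\|\theta_S-\theta_T\|^2\le\Big\langle\sum_{i\in T}\nabla\mathcal L(\theta_T,z_i)-\sum_{i\in S}\nabla\mathcal L(\theta_T,z_i),\ \theta_S-\theta_T\Big\rangle\le R\|\psi(S)-\psi(T)\|\,\|\theta_S-\theta_T\|.$$

Every $1$-Lipschitz validation score of $\theta_S$ is therefore $(R/(\lambda n),0)$-Lipschitz.

**Greedy posterior deviations.** Start with $V_0=\{0\}$. Let $\sigma_j=\max_i\operatorname{dist}(\psi_i,V_{j-1})$, and let $V_j$ be spanned by $V_{j-1}$ and a maximizing $\psi_i$. Thus $\sigma_j$ is the largest posterior standard deviation of a noiseless Gaussian process after $j-1$ greedy observations. It satisfies $1\ge\sigma_1\ge\sigma_2\ge\cdots$ and $\sigma_{n+1}=0$. Define

$$\Gamma_q:=\sum_{j=1}^q\frac{\sigma_j}{\sqrt j}.$$

Computing $\Gamma_q$ requires only the kernel matrix.

## 3 RELATED WORKS

**Structure of data values.** Ghorbani et al. (2020) prove Lipschitz continuity of distributional values under a stability assumption. For differentiable games, linearity in the players' features goes back to the diagonal formula of Aumann & Shapley (1974), and *Shapley Density* (2026) uses a derivative-based formula of this kind for data valuation. Closest to our work, Tamine et al. (2026) obtain a leading term for the SV when the utility is a functional of the kernel mean embedding. They require a Lipschitz gradient and independently sampled players. Neyman (1982) and Mertens (1988) treat nonsmooth games in the limit of negligible players. Our bounds hold for every finite dataset and in any dimension.

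**SV approximation and kernel bandits.** Kernel experimental design (Camilleri et al., 2021; Mason et al., 2022) replaces the number of arms by an effective dimension, but misspecification limits its attainable accuracy. Our estimator has no such error floor. It uses the arcsine sampling law of Tardos (2003), whose discrete form Li & Yu (2024) apply to the SV. Witter et al. (2025) reduce variance with a fitted surrogate utility. Our control variate is a second model training.

**Discrepancy and privacy.** Pairing ellipsoidal Gaussian noise with a restricted-invertibility lower bound follows the approach of Nikolov et al. (2013) to differential privacy. We also use the regularization of Lasry & Lions (1986) and the rounding algorithm of Bansal et al. (2018).

## 4 DATA VALUES AS KERNEL FUNCTIONS

### 4.1 APPROXIMATION BY AN RKHS FUNCTION

**Theorem 4.1** (Upper bound). Let $U$ be $(L,\eta)$-Lipschitz and let $q=\lceil\sqrt n\rceil$.

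(a) There is $f\in H$ with $\|f\|\le L$ and

$$\|\varphi-f\|_2\le CL\min\big\{n^{1/4},\ \Gamma_q\sqrt{\log n}\big\}+C\eta.$$

(b) For each $\alpha\in(0,1)$ there is $f\in H$ with $\|f\|\le L$ such that the number of indices with $|\varphi_i-f(z_i)|>\alpha L$ is at most

$$C\min\Big\{\frac1{\alpha^4},\ \frac{\Gamma_n^2\log(2/\alpha)}{\alpha^2}\Big\}+\frac{C\eta^2}{\alpha^2L^2}.$$

The proof is in Appendix A.1. We smooth the utility and take $f$ to be its average gradient. A direct Taylor bound is too weak for the kernel-dependent rate. Instead, the Euler–Maclaurin formula writes the nonlinear terms as marginal contributions of auxiliary games. Bessel's inequality then bounds their *total* size independently of $n$.

### 4.2 A MATCHING LOWER BOUND FOR EVERY KERNEL

For a kernel $k$ and $B\ge1$, define the worst-case error

$$\mathcal E_n(B):=\sup\ \inf_{\|f\|\le B}\|\varphi-f\|_2.$$

The supremum is over datasets of between $2$ and $n$ points of $\mathcal Z$, with repetitions allowed, and over $(1,0)$-Lipschitz utilities. Let $\Gamma_q^*$ be the supremum of $\Gamma_q$ over finite datasets in $\mathcal Z$.

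**Theorem 4.2** (Characterization). Let $B\ge1$ and $q=\lceil\sqrt n\rceil$.

(a) For every kernel with $k(z,z)\le1$,

$$\frac{c\,\Gamma_q^*}{B\log n}-CB\ \le\ \mathcal E_n(B)\ \le\ C\,\Gamma_q^*\sqrt{\log n}.$$

(b) Suppose that $n$ is even and $\psi_1,\dots,\psi_n$ are orthonormal. There is a $(1,0)$-Lipschitz utility for which every $f$ with $\|f\|\le B$ satisfies $\|\varphi-f\|_2\ge n^{1/4}/2-B$. Moreover, $f$ errs by more than $\alpha=n^{-1/4}/4$ on at least $n-16B^2\sqrt n$ points.

The proof is in Appendix A.2. Part (b) shows that both $n^{1/4}$ and $\alpha^{-4}$ are optimal. In particular, the exact bounded-norm assumption can fail for Lipschitz utilities.

### 4.3 UTILITIES OF THE MEAN EMBEDDING

Some learners normalize by the training set size. Let $\mu_S=\psi(S)/|S|$ and $\mu_\emptyset=0$. Let $\varphi_i^{(s)}=\int_{s/n}^1\beta_i^U(t)\,dt$ be the part of the SV contributed by subsets of expected size at least $s$.

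**Corollary 4.3.** Suppose that $|U(S)-U(T)|\le L_0\|\mu_S-\mu_T\|$ for all $S,T$, and let $1\le s\le n/2$. The RKHS of $(1+k)/2$ contains a function $f$ of norm at most $8L_0\log(n/s)$ with

$$\Big(\frac1n\sum_i\big(n\varphi_i^{(s)}-f(z_i)\big)^2\Big)^{1/2}\le CL_0\,s^{-1/4}.$$

For $s=1$, the bound also holds with $\varphi_i$ in place of $\varphi_i^{(1)}$.

The proof is in Appendix A.3. The case $s=1$ gives the $O(1/n)$ error order of Tamine et al. (2026), in root mean square over the points, without their differentiability and sampling assumptions. The error bound decreases as small subsets are excluded.

## 5 TOP-$m$ IDENTIFICATION WITH TWIN SUBSETS

Theorem 4.1 does not control individual exceptional points, so we estimate all values without bias. Lemma A.2 with $q=n$ constructs a linear map $A:E\to E$ and vectors $w_i\in E$ with

$$\psi_i=Aw_i,\qquad\|w_i\|\le1,\qquad\|A\|_F\le2\Gamma_n.$$

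---

**Algorithm 1** Twin estimator

**input** Kernel matrix, utility $U$, number $m$, number of groups $J$, group size $T$.

1. **for** each of $JT$ independent rounds **do**
2. &emsp;Draw $t$ with density $1/(\pi\sqrt{t(1-t)})$, and draw $S$ at rate $t$.
3. &emsp;Draw a standard Gaussian $g\in E$ and set $W=\psi(S)+Ag$.
4. &emsp;Let $p\in[0,1]^n$ be the least-norm minimizer of $\|\sum_ip_i\psi_i-W\|$.
5. &emsp;Round $p$ to a set $S'$ by the Gram–Schmidt walk on the vectors $w_i$ (Lemma A.7).
6. &emsp;Set $\lambda_i=\exp(-\langle w_i,g\rangle-\|w_i\|^2/2)$ for $i\in S$, and $\lambda_i=1$ otherwise.
7. &emsp;Train on $S$ and $S'$. For all $i$, record $X_i=\pi\sqrt{t(1-t)}\,\xi_i\lambda_i\,(U(S)-U(S'))$.
8. Let $\hat\varphi_i$ be the median of the $J$ group means of $X_i$.
9. **return** the $m$ indices with the largest $\hat\varphi_i$.

---

The twin $S'$ has nearly the same embedding as $S$, so their utilities nearly cancel. The likelihood ratio $\lambda_i$ removes the twin's dependence on whether $i\in S$, so the cancellation introduces no bias.

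**Theorem 5.1** (Correctness and query complexity). For every utility, $\mathbb EX_i=\varphi_i$. If $U$ is $(L,\eta)$-Lipschitz, then $\mathbb EX_i^2\le C(L^2\Gamma_n^2+\eta^2)$. In that case, given $L$, $\eta$, $\varepsilon>0$ and $\delta\in(0,1)$, one can choose $J,T$ so that Algorithm 1 uses at most

$$C\Big(1+\frac{L^2\Gamma_n^2+\eta^2}{\varepsilon^2}\Big)\log\frac n\delta$$

trainings and has $\max_i|\hat\varphi_i-\varphi_i|\le\varepsilon/2$ with probability at least $1-\delta$. Its output is an $(\varepsilon,\delta)$-approximation to the top-$m$ data values.

The proof is in Appendix A.4. Table 1 specializes the results to common kernels. On $[0,1]^d$, we have $\sigma_j=O(j^{-\nu/d})$ for the Matérn-$\nu$ kernel and $\sigma_j=O(e^{-aj^{1/d}})$, with $a>0$, for the RBF kernel (Santin & Haasdonk, 2017). These rates come from Kolmogorov widths, which can only decrease on subsets, so they hold uniformly over datasets.

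| Kernel | $\Gamma_q$ | Total error divided by $L$ | Trainings |
|---|---|---|---|
| Any | $\sqrt q$ | $n^{1/4}$ | $n\log n$ |
| Rank $D$ | $\sqrt D$ | $\sqrt{D\log n}$ | $D\log n$ |
| Matérn, $\nu<d/2$ | $q^{1/2-\nu/d}$ | $n^{1/4-\nu/(2d)}\sqrt{\log n}$ | $n^{1-2\nu/d}\log n$ |
| Matérn with $\nu>d/2$, or RBF | $1$ | $\sqrt{\log n}$ | $\log n$ |

Table 1: Orders of the upper bounds for $(L,0)$-Lipschitz utilities, with $\varepsilon/L$ and $\delta$ fixed. In the last two rows, constants depend on the kernel and on $d$.

The last row compares with $O(n\log^{d+1}n)$ for GPGapE. The hypotheses differ: ours concerns the utility, and theirs concerns the values.

## 6 CONCLUSION AND LIMITATION

For utilities that are Lipschitz in summed kernel features, the RKHS assumption on data values holds up to an error that we characterize for every kernel. For smooth kernels in fixed dimension, the same condition allows top-$m$ identification with logarithmically many trainings.

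A logarithmic gap remains in Theorem 4.2(a). We do not show that Theorem 5.1 is optimal, and its logarithmic rate needs $\eta=O(\varepsilon)$. A smoother kernel also makes Definition 2.1 more restrictive. The work is theoretical and reports no experiments.

## A PROOFS FOR THE THEORETICAL RESULTS

### A.1 PROOF FOR THEOREM 4.1

We begin with three tools.

**Lemma A.1.** If $V$ maps $2^N$ into a Hilbert space and $\|V(S)\|\le R$ for all $S$, then $\sum_i\|\beta_i^V(t)\|^2\le R^2/(t(1-t))$.

*Proof.* The variables $\sqrt{t(1-t)}\,\xi_i$ are orthonormal. Apply Equ. (1) and Bessel's inequality in each coordinate. □

**Lemma A.2.** For each $q\ge1$ there are a linear map $A:E\to E$ with $\|A\|_F\le2\Gamma_q$ and orthogonal decompositions $\psi_i=Aw_i+v_i$ with $\|w_i\|\le1$ and $\|v_i\|\le\sigma_{q+1}\le\Gamma_q/\sqrt q$.

*Proof.* Let $l\ge0$ range over the integers with $2^l\le q$ and $\sigma_{2^l}>0$. Let $P_l$ project onto the orthogonal complement of $V_{2^l-1}$ in $V_{\min(2^{l+1}-1,q)}$. Its rank is at most $2^l$, and $\|P_l\psi_i\|\le\sigma_{2^l}$. Set

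$$\Lambda=\sum_l2^{l/2}\sigma_{2^l},\qquad c_l=\Lambda2^{-l/2}\sigma_{2^l},\qquad A=\sum_l\sqrt{c_l}\,P_l,\qquad w_i=\sum_l\frac{P_l\psi_i}{\sqrt{c_l}}.$$

Then $Aw_i$ is the projection of $\psi_i$ onto $V_q$, so $\|v_i\|\le\sigma_{q+1}$. Also $\|w_i\|^2\le\sum_l\sigma_{2^l}^2/c_l=1$ and $\|A\|_F^2\le\sum_l2^lc_l=\Lambda^2$. Monotonicity of $\sigma_j$ gives $\sum_{2^{l-1}<j\le2^l}\sigma_j/\sqrt j\ge2^{l/2}\sigma_{2^l}/2$, hence $\Lambda\le2\Gamma_q$. It also gives $\Gamma_q\ge\sqrt q\,\sigma_{q+1}$. □

**Lemma A.3** (Lasry & Lions, 1986; Attouch & Azé, 1993). Let $F:E\to\mathbb R$ be $L$-Lipschitz and $r>0$. The function

$$G(y)=\sup_b\inf_a\Big\{F(a)+\frac L{4r}\|a-b\|^2-\frac L{2r}\|b-y\|^2\Big\}$$

is differentiable, satisfies $|G-F|\le Lr$ and $\|\nabla G\|\le L$, and has an $(L/r)$-Lipschitz gradient.

The main step treats one sampling rate at a time.

**Lemma A.4.** Let $U$ be $(L,\eta)$-Lipschitz. Suppose that $\psi_i=u_i+v_i$ with $u_i\perp v_i$, $u_i=Aw_i$, $\|w_i\|\le1$ and $\|v_i\|\le\tau$. Let $r>0$ and let $K\ge2$ be even. For $t\in(0,1)$ there is $f_t\in E$ with $\|f_t\|\le L$ such that $\beta_i^U(t)-f_t(z_i)=e_i(t)+e_i'(t)$, where

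$$\|e(t)\|_2\le\frac{\eta+CL\big(r+\sqrt K\|A\|_F+\sigma_1\big)}{\sqrt{t(1-t)}},\qquad |e_i'(t)|\le CL\Big(\frac{\tau^2}r+3^{-K}\sigma_1\Big).$$

The functions $f_t$, $e(t)$ and $e'(t)$ are continuous in $t$.

*Proof.* **Step 1: smoothing.** The function $F(y)=\min_T\{U(T)+L\|y-\psi(T)\|\}$ is $L$-Lipschitz and satisfies $U(S)-\eta\le F(\psi(S))\le U(S)$. Take $G$ from Lemma A.3. Let $g$ be a standard Gaussian in $E$, let $\kappa=(K+1)^{-1/2}$, and let $Z=Ag/\kappa$. The game $\tilde U(S)=\mathbb E_gG(\psi(S)+Z)$ satisfies

$$|U-\tilde U|\le\eta+Lr+L\sqrt{K+1}\,\|A\|_F.\tag{2}$$

Fix $i$ and drop it from $u_i,v_i,w_i$. For continuous $\Phi$ of at most linear growth, shifting the Gaussian gives

$$\mathbb E\,\Phi(y+su+Z)=\mathbb E\Big[\Phi(y+Z)\,e^{s\kappa\langle w,g\rangle-s^2\kappa^2\|w\|^2/2}\Big].$$

Let $h_j(g)$ be the $j$-th derivative of this exponential at $s=0$. Then, for every $y$,

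$$\partial_u^j\,\mathbb E\,\Phi(y+Z)=\mathbb E[h_j\Phi(y+Z)].\tag{3}$$

The $h_j$ are scaled Hermite polynomials, and $\mathbb Eh_j^2=j!(\kappa\|w\|)^{2j}\le1$ for $0\le j\le K+1$.

**Step 2: expressing a derivative through differences.** Write $Y=y+Z$. Define $T_0(y)=\mathbb EG(Y)$ and, for $j\ge1$,

$$T_j(y)=\mathbb E\big[h_jG(Y)+jh_{j-1}\langle\nabla G(Y),v\rangle\big]=\mathbb E\big[h_{j-1}\langle\nabla G(Y),u+jv\rangle\big].$$

The two forms agree because Equ. (3), applied to $G$ and to $\langle\nabla G,u\rangle$, gives

$$\mathbb E[h_jG(Y)]=\mathbb E[h_{j-1}\langle\nabla G(Y),u\rangle].\tag{4}$$

Let $P(s)=\mathbb E[G(Y+su)+s\langle\nabla G(Y+su),v\rangle]$. By Equ. (3) and Leibniz's rule, with $h_{-1}=0$,

$$P^{(j)}(s)=\mathbb E\Big[h_j\big(G(Y+su)+s\langle\nabla G(Y+su),v\rangle\big)+jh_{j-1}\langle\nabla G(Y+su),v\rangle\Big].$$

Thus $P^{(j)}(0)=T_j(y)$. Since $\nabla G$ is $(L/r)$-Lipschitz, Taylor's theorem at $Y+u$ gives

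$$|P^{(j)}(1)-T_j(y+\psi_i)|\le(j+1)L\tau^2/r\qquad(0\le j\le K).$$

Equ. (4) and $\|\nabla G\|\le L$ also give $|P^{(K+1)}(s)|\le(K+3)L\sigma_1$ on $[0,1]$.

Let $b_j$ be the Taylor coefficients of $x/(e^x-1)$, so that $b_0=1$ and $|b_j|\le4(2\pi)^{-j}$. The Euler–Maclaurin formula states that

$$\Big|P'(0)-\sum_{j=0}^Kb_j\big(P^{(j)}(1)-P^{(j)}(0)\big)\Big|\le4(2\pi)^{-K}\sup_{[0,1]}|P^{(K+1)}|.$$

Substituting the preceding estimates, we obtain for every $y$

$$\Big|T_1(y)-\sum_{j=0}^Kb_j\big(T_j(y+\psi_i)-T_j(y)\big)\Big|\le CL\Big(\frac{\tau^2}r+3^{-K}\sigma_1\Big).\tag{5}$$

**Step 3: averaging.** Define

$$f_t=\mathbb E_t\mathbb E_g\nabla G(\psi(S)+Z),\qquad m_i(g)=\mathbb E_t[\xi_i\nabla G(\psi(S)+Z)],\qquad M_i^2=\mathbb E_g\|m_i(g)\|^2.$$

Then $\|f_t\|\le L$. Lemma A.1, applied for each fixed $g$, gives $\sum_iM_i^2\le L^2/(t(1-t))$. Put $y=\psi(S\setminus\{i\})$ in Equ. (5) and average over $S$.

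- The term $T_1(y)$ averages to $f_t(z_i)-t\,\mathbb E_g\langle m_i(g),\psi_i\rangle$. This differs from $f_t(z_i)$ by at most $\sigma_1M_i$.
- The summand $j=0$ averages to $\beta_i^{\tilde U}(t)$.
- A summand $j\ge1$ averages to $b_j\mathbb E_g[h_{j-1}\langle m_i(g),u+jv\rangle]$. By Cauchy–Schwarz, its absolute value is at most $j|b_j|\sigma_1M_i$.

Since $\sum_jj|b_j|\le C$, the difference $\beta_i^{\tilde U}(t)-f_t(z_i)$ is a term of size at most $C\sigma_1M_i$ plus a term bounded by the right side of Equ. (5). Call the second term $e_i'(t)$. Let $e_i(t)$ be the first term plus $\beta_i^{U-\tilde U}(t)$. Equ. (2) and Lemma A.1 give the bound on $\|e(t)\|_2$. All these averages are polynomials in $t$, which proves continuity. □

*Proof of Theorem 4.1.* Let $f=\int_0^1f_t\,dt$, so that $\|f\|\le L$. Since $\int_0^1(t(1-t))^{-1/2}dt=\pi$, Lemma A.4 gives $\varphi_i-f(z_i)=e_i+e_i'$ with

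$$\|e\|_2\le\pi\eta+CL\big(r+\sqrt K\|A\|_F+\sigma_1\big),\qquad\|e'\|_\infty\le CL\big(\tau^2/r+3^{-K}\sigma_1\big).$$

For (a), take $K=2\lceil\log n\rceil$ and use $\|e'\|_2\le\sqrt n\|e'\|_\infty$. The choice $A=0$, $w_i=0$, $\tau=1$, $r=n^{1/4}$ gives the first bound. Lemma A.2 with $\tau=\Gamma_q/\sqrt q$ and $r=\Gamma_q\ge\sigma_1$ gives the second, because $\sqrt n\,\tau^2/r\le\Gamma_q$.

For (b), take $K$ to be an even integer that is a sufficiently large multiple of $\log(2/\alpha)$. Use either $A=0$, $\tau=1$ and $r$ a sufficiently large multiple of $1/\alpha$, or Lemma A.2 with $q=n$, $\tau=0$ and $r=\Gamma_n$. Both choices give $\|e'\|_\infty\le\alpha L/2$. At most $4\|e\|_2^2/(\alpha L)^2$ indices have $|e_i|>\alpha L/2$, which gives the two stated counts. □

### A.2 PROOF FOR THEOREM 4.2

We use one published result and one construction.

**Lemma A.5** (Spielman & Srivastava, 2012). If $Q$ is a $p\times j$ matrix with $QQ^\top=I_p$ and $p\ge4$, then some $\lfloor p/4\rfloor$ of its columns form a matrix whose least singular value is at least $\sqrt{p/(4j)}$.

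**Lemma A.6.** Let the columns of $X$ be the feature vectors of $\ell$ points, with $\|Xy\|\ge\rho\|y\|_2$ for all $y$. Let $a\in[-1,1]^\ell$ be nonzero with $\sum_ja_j=0$. Form a dataset with $M$ copies of each point. Let $\bar a$ give each copy the weight of its original, and put $s=\|\bar a\|_2$ and $\bar a(S)=\sum_{i\in S}\bar a_i$. Then

$$U(S)=\rho\sqrt{s/2}\,\sin\big(\bar a(S)/s\big)$$

is $(1,0)$-Lipschitz, and $\bar a_i\varphi_i\ge\rho\bar a_i^2/(2\sqrt s)$ for every $i$.

*Proof.* Let $y\in\mathbb Z^\ell$ be the difference between the copy counts of $S$ and $T$. Integrality gives $|\langle a,y\rangle|\le\|y\|_1\le\|y\|_2^2$. Hence

$$|U(S)-U(T)|\le\rho\sqrt{s/2}\,\min\{2,\|y\|_2^2/s\}\le\rho\|y\|_2\le\|\psi(S)-\psi(T)\|.$$

Next, let $t,\lambda$ be independent and uniform on $[0,1]$, draw $S$ at rate $t$, and set $R=\bar a(S\setminus\{i\})+\lambda\bar a_i$. The fundamental theorem of calculus gives $\varphi_i=\rho\bar a_i(2s)^{-1/2}\,\mathbb E\cos(R/s)$. Since the weights sum to zero,

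$$\mathbb ER^2=\mathbb E\big[t(1-t)(s^2-\bar a_i^2)+(\lambda-t)^2\bar a_i^2\big]=s^2/6.$$

Therefore $\mathbb E\cos(R/s)\ge11/12>1/\sqrt2$. □

*Proof of Theorem 4.2.* For (b), apply Lemma A.6 with $M=\rho=1$ and a balanced sign vector $a$. Then $|\varphi_i|\ge n^{-1/4}/2$ for all $i$, whereas $\sum_if(z_i)^2\le B^2$. Both claims follow.

The upper bound in (a) follows from Theorem 4.1. For the lower bound, fix any finite dataset. Let $\Delta$ be the maximum of $\sqrt\ell\,s_{\min}(X)$ over matrices $X$ formed from $\ell\le q$ of its feature vectors. Note that $\Delta\ge\sigma_1$.

**Step 1: singular values.** We claim that, if $X$ has $j\le q$ such columns, then its $p$-th largest singular value satisfies

$$s_p(X)\le6\Delta\sqrt j/p.\tag{6}$$

For $p\le3$, this follows from $\|X\|_F\le\sigma_1\sqrt j$. For $p\ge4$, let the rows of $Q$ be the top $p$ right singular vectors, so that $\|Xy\|\ge s_p(X)\|Qy\|_2$. Lemma A.5 gives $\Delta\ge\sqrt{p/8}\,s_p(X)\sqrt{p/(4j)}$, which proves Equ. (6).

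If $\sigma_j>0$, apply Equ. (6) to the first $j$ greedily chosen vectors. Computing their volume in two ways gives

$$\sigma_j^j\le\sigma_1\cdots\sigma_j=\prod_{p=1}^js_p(X)\le\frac{(6\Delta\sqrt j)^j}{j!}\le\Big(\frac{6e\Delta}{\sqrt j}\Big)^j.$$

Consequently, $\Gamma_q\le6e\Delta(1+\log q)\le C\Delta\log n$.

**Step 2: a hard utility.** Let $X$, with $\ell$ columns, attain $\Delta$. Put $\rho=\Delta/\sqrt\ell\le1$ and $M=\lfloor\ell/(72B)^4\rfloor$. We show that $\mathcal E_n(B)\ge c\Delta/B-CB$. If $M=0$, then $\Delta\le(72B)^2$ and this is trivial. Assume $M\ge1$.

By Equ. (6), $\|Xa\|\le12\rho\|a\|_2$ on the span of the last $\lceil\ell/2\rceil$ right singular vectors. Imposing $\sum_ja_j=0$ leaves a subspace of dimension at least $\ell/4$. Choose an extreme point $a$ of its intersection with $[-1,1]^\ell$. At least $\ell/4$ coordinates of $a$ equal $\pm1$, so $s=\sqrt M\|a\|_2\ge\sqrt{M\ell}/2$.

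The dataset of Lemma A.6 has $M\ell\le q^2/72^4\le n$ points. For $\|f\|\le B$, taking the inner product with the unit vector $\bar a/s$ gives

$$\|\varphi-f\|_2\ge\frac{\rho\sqrt s}2-\frac{BM\|Xa\|}s\ge\rho\Big(\frac{(M\ell)^{1/4}}3-12B\sqrt M\Big)\ge\frac{\rho(M\ell)^{1/4}}6\ge\frac{c\Delta}B.$$

The last two inequalities use $\ell/(2(72B)^4)\le M\le\ell/(72B)^4$. Combine this with Step 1 and take the supremum over the initial dataset. □

### A.3 PROOF FOR COROLLARY 4.3

The kernel $(1+k)/2$ has features $\psi_i'=(1,\psi_i)/\sqrt2$. Fix $t\in[s/n,1)$. For sets $S,T$ of size at least $tn/4$,

$$\|\mu_S-\mu_T\|\le\frac{\|\psi(S)-\psi(T)\|+\big||S|-|T|\big|}{|S|}\le\frac8{tn}\|\psi'(S)-\psi'(T)\|.$$

Put $L_t=8L_0/(tn)$ and $V(S)=\min_{|T|\ge tn/4}\{U(T)+L_t\|\psi'(S)-\psi'(T)\|\}$. This game is $(L_t,0)$-Lipschitz and equals $U$ on sets of size at least $tn/4$.

Marginal contributions are bounded in absolute value by $2L_0$ for $U$ and by $8L_0$ for $V$. A Chernoff bound gives $\Pr(|S\setminus\{i\}|<tn/4)\le e^{-tn/16}$. Hence $|\beta_i^U(t)-\beta_i^V(t)|\le10L_0e^{-tn/16}$.

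Apply Lemma A.4 to $V$ with $A=0$, $\tau=1$, $r=(tn)^{1/4}$ and $3^{-K}\le1/r$. We obtain $f_t$ with $\|f_t\|\le L_t$ and

$$n^{-1/2}\|\beta^U(t)-f_t\|_2\le CL_0(tn)^{-5/4}(1-t)^{-1/2}.$$

We may take $f_t$ to be the unique best approximation of norm at most $L_t$ in the span of the features, which is continuous in $t$. Integrating shows that $f=n\int_{s/n}^1f_t\,dt$ has the stated norm and error. Finally, $n|\varphi_i-\varphi_i^{(1)}|\le2L_0$. □

### A.4 PROOF FOR THEOREM 5.1

The rounding step relies on the following result.

**Lemma A.7** (Bansal et al., 2018). Given vectors $w_i$ of norm at most $1$ and $x^0\in[-1,1]^n$, the Gram–Schmidt walk outputs in polynomial time a random $x\in\{-1,1\}^n$ such that $\mathbb E\exp\langle\theta,\sum_i(x_i-x_i^0)w_i\rangle\le e^{20\|\theta\|^2}$ for all $\theta$.

Algorithm 1 uses $x^0=2p-\mathbf 1$ and $S'=\{i:x_i=1\}$. The second-moment matrix of $\sum_i(\mathbb 1[i\in S']-p_i)w_i$ is then at most $10I$. Therefore

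$$\mathbb E\Big[\big\|\psi(S')-\textstyle\sum_ip_i\psi_i\big\|^2\ \Big|\ W\Big]\le10\|A\|_F^2.\tag{7}$$

*Proof of Theorem 5.1.* **Unbiasedness.** Let $\Psi(y)$ be the expected utility of the twin built from $W=y+Ag$. Given $t$ and $S$, the weight $\lambda_i$ has mean $1$. If $i\in S$, weighting by $\lambda_i$ shifts the mean of $g$ to $-w_i$, and hence shifts $W$ by $-\psi_i$. The twin depends only on $W$ and fresh randomness. Whether or not $i\in S$, we thus have

$$\mathbb E\big[\lambda_i(U(S)-U(S'))\mid t,S\big]=U(S)-\Psi\big(\psi(S\setminus\{i\})\big).$$

Given $t$, the last term is independent of the mean-zero variable $\xi_i$. Equ. (1) gives $\mathbb E[X_i\mid t]=\pi\sqrt{t(1-t)}\,\beta_i^U(t)$, so $\mathbb EX_i=\varphi_i$.

**Second moment.** The point $\sum_ip_i\psi_i$ is the projection of $W$ onto a convex set that contains $\psi(S)$. It is therefore within $\|Ag\|$ of $\psi(S)$. Definition 2.1 and Equ. (7) give

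$$\mathbb E\big[(U(S)-U(S'))^2\mid t,S,g\big]\le4L^2\|Ag\|^2+40L^2\|A\|_F^2+2\eta^2.$$

For $i\in S$ we have $\mathbb E[\lambda_i^2\Phi(g)]=e^{\|w_i\|^2}\mathbb E\Phi(g-2w_i)$ for nonnegative $\Phi$, and $\mathbb E\|A(g-2w_i)\|^2\le5\|A\|_F^2$. For $i\notin S$ the weight is $1$. Since $\mathbb E_t[t(1-t)\xi_i^2]=1$ and $\|A\|_F\le2\Gamma_n$,

$$\mathbb EX_i^2\le v:=\pi^2e\,(240L^2\Gamma_n^2+2\eta^2).$$

**Identification.** Take $T=\lceil16v/\varepsilon^2\rceil$, and let $J$ be the least odd integer with $J\ge8\log(n/\delta)$. By Chebyshev's inequality, a group mean errs by more than $\varepsilon/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}\le\delta/n$. A union bound gives the stated accuracy with $2JT$ trainings.

On this event, suppose that a returned index $i$ has $\varphi_i<\varphi_{(m)}$. Then some index $j$ with $\varphi_j\ge\varphi_{(m)}$ is not returned, and

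$$\varphi_i\ge\hat\varphi_i-\varepsilon/2\ge\hat\varphi_j-\varepsilon/2\ge\varphi_{(m)}-\varepsilon.\qquad\square$$
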